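# Proximity Operators of Discrete Information Divergences Coupled on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint convexity of $\varphi$-divergences allows proximal methods to optimize both of their arguments. El Gheche, Chierchia and Pesquet reduced the required proximity operator to one scalar equation per pair of variables. This reduction and its later extensions do not apply when the pairs overlap arbitrarily. We extend their characterization to sums of divergences along the edges of any graph. We then express the proximity operator as the limit of an explicit iteration, each step of which solves one diagonally dominant linear system. Under a growth condition satisfied by the Kullback–Leibler, Jeffreys, Hellinger, chi-square, Rényi and $\mathrm I_\alpha$ divergences, a componentwise relative error obeys $E_{n+1}\le E_n^2$ from the first step, for every graph, step size and input. A second bound covers solutions with zero components. As a result, the coupled operator is computable in time nearly linear in the size of the graph and polylogarithmic in the accuracy.

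## 1 Introduction

The $\varphi$-divergences of Csiszár [1] and Ali and Silvey [2] compare two nonnegative vectors through the ratios of their entries. They include many of the dissimilarity measures of information theory and statistics. When both vectors are unknown, the resulting criteria are convex but nonsmooth, and Moreau's proximity operator [3] is a natural tool for minimizing them. The difficulty of computing this operator depends on how the terms of the criterion share their variables.

### 1.1 Disjoint pairs of variables

El Gheche, Chierchia and Pesquet [4, Proposition 3.3] studied the function $(\upsilon,\xi)\mapsto\xi\varphi(\upsilon/\xi)$ for twice differentiable $\varphi$. They gave necessary and sufficient conditions for the proximal point to have positive components, and expressed it in that case through the root of a scalar equation. They also analyzed Newton iterations for the Kullback–Leibler and Jeffreys divergences, without bounding the number of steps.

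Combettes and Müller [5] obtained formulas for perspective functions on Hilbert spaces. Briceño-Arias and Vivar-Vargas [6] gave a scalar equation for the perspective of any lower semicontinuous proper convex function whose own proximity operator is available. Nonlinear scalings are treated in [7], and a semismooth Newton method for the related epigraphical projection in [8]. For sums of divergences, these results allow several terms to share one variable, provided that their other variables are distinct.

### 1.2 Overlapping pairs of variables

More general couplings are usually handled by splitting, as in [4] and more recently [9]. The cost of such methods depends on the conditioning of the problem. Standard interior-point bounds [10] avoid this dependence, but involve a number of linear systems that grows as the square root of the problem size.

Nearly linear time algorithms are known for matrix scaling [11, 12] and Perron vectors [13], and almost linear time algorithms for convex flows [14]. The duals of the latter problems involve differences of variables along edges, whereas divergences involve ratios.

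### 1.3 Contributions

We allow the pairs to be the edges of an arbitrary graph.

- Proposition 3.2 gives a positivity criterion and a formula for the proximal point, including on the boundary of the orthant. For one edge, it recovers the characterization in [4] under a weaker assumption and with a simpler criterion.
- Proposition 3.6, our main result, gives an iteration with no line search whose error is at least squared at every step. Its iteration bounds do not depend on the graph. To our knowledge, they are new even for one edge.
- Proposition 6.1 shows that inexact linear solves suffice, which gives a nearly linear running time.

Several ingredients are classical. The iteration is Newton's method after a change of variables, and its monotonicity is an instance of the principle in [15, Section 13.3]. In its simplest form, it is the affine-scaling step of Coleman and Li [16], and it is related to Noda's iteration [17]. Global bounds for other monotone Newton iterations appear in [18]. The enclosures in Proposition 3.2 are of Collatz–Wielandt type. The new step is a two-sided gradient estimate (Lemma 3.4), from which the global rate follows.

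### 1.4 Organization

Section 2 states the problem and the algorithm, and Section 3 analyzes them. Section 4 treats particular divergences. Section 5 derives a projection formula, Section 6 bounds the running time, and Section 7 concludes.

### 1.5 Notation

The class of lower semicontinuous proper convex functions on $\mathbb R^N$ is $\Gamma_0(\mathbb R^N)$. For $f$ in this class, $\operatorname{prox}_f(\overline x)$ is the minimizer of $f+\frac12\|\cdot-\overline x\|^2$, where the norm is Euclidean.

The components of $x$ are $x^{(i)}$, and the extreme ones are $\min x$ and $\max x$. Products, quotients, powers and inequalities of vectors are componentwise. In particular, $x>0$ means that all components are positive. We write $\mathbf 1$ for the vector of ones, $(e_i)$ for the canonical basis, and $a_+=\max\{a,0\}$.

## 2 Problem formulation

Let $\varphi\colon\,]0,+\infty[\,\to\mathbb R$ be convex. Its perspective $\Phi\in\Gamma_0(\mathbb R^2)$ equals $\xi\varphi(\upsilon/\xi)$ for $\upsilon,\xi>0$. It is extended to the closed quadrant by lower semicontinuous closure, and by $+\infty$ elsewhere.

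**Problem 2.1.** For $k\in\{1,\dots,P\}$, let $i_k\ne j_k$ belong to $\{1,\dots,N\}$, and let $\Phi_k$ be the perspective of a differentiable convex function $\varphi_k$. Set

$$D(x)=\sum_{k=1}^P\Phi_k\big(x^{(i_k)},x^{(j_k)}\big)\ \text{ if }x\ge0,\qquad D(x)=+\infty\ \text{ otherwise.}\tag{1}$$

Given $\gamma>0$ and $\overline x\in\mathbb R^N$, find $\widehat x=\operatorname{prox}_{\gamma D}(\overline x)$.

The pairs $(i_k,j_k)$ are the edges of the graph. The setting of [4] is that of disjoint edges.

### 2.1 Applications in information theory

For $a,b>0$, the function $\Phi(a\upsilon,b\xi)$ is the perspective of $b\varphi(a\,\cdot/b)$. Hence (1) includes the divergence between $Ax$ and $Bx$ whenever $A$ and $B$ are nonnegative matrices with one nonzero entry per row. Rows that select the same variable twice give linear terms, which can be absorbed in $\overline x$.

**Example 2.2.** Consider a Markov chain with rates $Q_{ij}$, where $Q_{ij}>0$ if and only if $Q_{ji}>0$. The entropy production of a distribution $x$ is [19]

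$$\sum_{i<j,\ Q_{ij}>0}\big(Q_{ij}x^{(i)}-Q_{ji}x^{(j)}\big)\ln\frac{Q_{ij}x^{(i)}}{Q_{ji}x^{(j)}}.$$

This is a sum of Jeffreys divergences on the transition graph. For a reversible chain, the corresponding sum of Hellinger divergences is the Donsker–Varadhan rate function.

### 2.2 Considered class of divergences

Exchanging the arguments of $\Phi$ replaces $\varphi$ by the convex function $\widetilde\varphi(\zeta)=\zeta\varphi(1/\zeta)$. We call $\varphi$ *normalized* if $\varphi(1)=\varphi'(1)=0$.

**Definition 2.3.** Let $p\ge1$. A convex function $\varphi$ *has index $p$* if it is twice differentiable and

$$\zeta^{p+1}\varphi''(\zeta)\ \text{is nondecreasing},\qquad \zeta^{2-p}\varphi''(\zeta)\ \text{is nonincreasing}.\tag{2}$$

Index $p$ implies every larger index. It is preserved by positive combinations and by the scalings of Section 2.1. Since $\widetilde\varphi''(\zeta)=\zeta^{-3}\varphi''(1/\zeta)$, it also passes from $\varphi$ to $\widetilde\varphi$. All six divergences of [4] have an index, and four of them have index one (Table 1).

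### 2.3 Proximity operators

We shall use two properties of $D$.

**(P1)** The function $D\in\Gamma_0(\mathbb R^N)$ is positively homogeneous, infinite outside the nonnegative orthant, and differentiable at every $x>0$. Consequently, $\nabla D(\lambda x)=\nabla D(x)$ for $\lambda>0$, and $D(y)\ge\langle\nabla D(x)\mid y\rangle$, with equality at $y=\lambda x$.

**(P2)** For $j\ne i$, the derivative $\partial_iD(x)$ is nonincreasing in $x^{(j)}$. This follows from $\nabla\Phi(\upsilon,\xi)=\big(\varphi'(\upsilon/\xi),\widetilde\varphi'(\xi/\upsilon)\big)$.

The point $\widehat x$ minimizes the 1-strongly convex function $F=\gamma D+\frac12\|\cdot-\overline x\|^2$. For $x>0$, set

$$T(x)=\overline x-\gamma\nabla D(x),\qquad r(x)=\nabla F(x)=x-T(x),$$

and define

$$U=\{x>0\mid r(x)\ge0\}.$$

We fix $M>0$ such that $M\ge\|T(\mathbf 1)\|_\infty$. Then $M\mathbf 1\in U$. If all the $\varphi_k$ are normalized, $T(\mathbf 1)=\overline x$.

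### 2.4 Proposed algorithm

Suppose that all the $\varphi_k$ have index $p$. For $x>0$, give edge $k$ the weight

$$w_k=\gamma\,x^{(i_k)}\zeta_k\,\varphi_k''(\zeta_k)\ge0,\qquad \zeta_k=x^{(i_k)}/x^{(j_k)}.\tag{3}$$

This weight is unchanged if the edge is reversed and $\varphi_k$ is replaced by $\widetilde\varphi_k$. The associated graph Laplacian is

$$L(x)=\sum_{k=1}^Pw_k(e_{i_k}-e_{j_k})(e_{i_k}-e_{j_k})^\top=\gamma\operatorname{Diag}(x)\nabla^2D(x)\operatorname{Diag}(x).$$

Finally, set

$$g(x)=p\,x\,r(x),\qquad J(x)=L(x)+\operatorname{Diag}\big(x^2+g(x)\big).\tag{4}$$

> **Algorithm 1.**
>
> Choose $x_0\in U$, for instance $x_0=M\mathbf 1$.
>
> For $n=0,1,\dots$, solve $J(x_n)\rho_n=x_n^2$ and set $x_{n+1}=x_n\,\rho_n^{1/p}$.

This is Newton's method for the equation $v\,r(v^{1/p})=0$ in the variable $v=x^p$.

## 3 Main result

We first approximate $\widehat x$ by elements of $U$. This lets us treat solutions with zero components without differentiating on the boundary.

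**Lemma 3.1.** For $s\in\,]0,1]$, let $z_s$ minimize $F$ on $\{x\mid x\ge sM\mathbf 1\}$. Then $z_s\in U$, $r^{(i)}(z_s)=0$ whenever $z_s^{(i)}>sM$, and

$$\|z_s-\widehat x\|\le2M\sqrt{sN}.\tag{5}$$

*Proof.* The first two claims are the optimality conditions. By (P1), there is a constant $c$ such that $F(x)\ge\frac12\|x-T(\mathbf 1)\|^2+c$, with equality at $M\mathbf 1$. Therefore

$$F(M\mathbf 1)-F(\widehat x)\le\tfrac12\|M\mathbf 1-T(\mathbf 1)\|^2\le2NM^2.$$

The point $(1-s)\widehat x+sM\mathbf 1$ is feasible. Strong convexity and convexity thus give

$$\tfrac12\|z_s-\widehat x\|^2\le F(z_s)-F(\widehat x)\le2sNM^2.\qquad\square$$

The following characterization requires no index.

**Proposition 3.2.** In Problem 2.1, the following hold.

(i) The point $\widehat x$ is the componentwise infimum of $U$. For every $z>0$,

$$\Big(\min\frac{T(z)}z\Big)_+z\ \le\ \widehat x\ \le\ \Big(\max\frac{T(z)}z\Big)_+z,\tag{6}$$

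and $\widehat x$ is the componentwise infimum of the right-hand side over $z>0$.

(ii) We have $\widehat x>0$ if and only if $T(z)>0$ for some $z>0$. In that case, there is a vector $\widehat z>0$, unique up to scaling, such that $T(\widehat z)$ is a positive multiple of $\widehat z$, and

$$\operatorname{prox}_{\gamma D}(\overline x)=\overline x-\gamma\nabla D(\widehat z).\tag{7}$$

*Proof.* Let $x,y>0$, and let $\lambda=\max(x/y)$ be attained at $i$. Then $x\le\lambda y$, with equality at $i$. By (P2) and (P1), $\partial_iD(x)\ge\partial_iD(\lambda y)=\partial_iD(y)$. Hence

$$r^{(i)}(x)-r^{(i)}(y)\ge(\lambda-1)y^{(i)}.\tag{8}$$

Suppose that $z>0$ and $r(z)\le0$. Applying (8) to $(z,z_s)$ gives $z\le z_s$, and letting $s\to0$ gives $z\le\widehat x$.

Suppose now that $z\in U$, and take $sM<\min z$. If $\max(z_s/z)>1$, then $r^{(i)}(z_s)=0$ at a maximizing index $i$. This contradicts (8) for $(z_s,z)$. Thus $z_s\le z$, and $\widehat x\le z$. Since $z_s\in U$ and $z_s\to\widehat x$, we obtain $\widehat x=\inf U$.

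For $\lambda>0$, we have $r(\lambda z)=\lambda z-T(z)$. The two comparisons above, applied to $\lambda z$, yield (6). For $z\in U$, the right-hand side of (6) is at most $z$, which completes the proof of (i).

If $T(z)>0$, then $\widehat x>0$ by (6). Conversely, $\widehat x>0$ implies $r(\widehat x)=0$, that is, $T(\widehat x)=\widehat x>0$. Finally, $T(z)=\lambda z$ with $\lambda>0$ implies $r(\lambda z)=0$, and hence $\lambda z=\widehat x$. $\square$

**Remark 3.3.** For one edge, take $z=(1,\zeta)$. In the notation of [4],

$$T(z)=\big(\overline\upsilon-\gamma\vartheta_-(\zeta),\ \overline\xi-\gamma\vartheta_+(\zeta)\big).$$

This vector is positive exactly when $\chi_-<\zeta<\chi_+$, and it is proportional to $z$ exactly when $\psi'(\zeta)=0$. Thus (7) is the formula of [4, Proposition 3.3]. The three conditions imposed there reduce in all cases to $\chi_-<\chi_+$.

The analysis of Algorithm 1 rests on the next estimate, which holds for perturbations of any size.

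**Lemma 3.4.** Suppose that all the $\varphi_k$ have index $p$. Let $x,\sigma>0$ be vectors, and put $L=L(x)$. Then

$$\frac{L\sigma}{\sigma}\ \le\ p\gamma\,x\,\big(\nabla D(x\sigma^{1/p})-\nabla D(x)\big)\ \le\ -\sigma\,L(\sigma^{-1}).\tag{9}$$

*Proof.* All three terms are sums over the edges. Consider an edge $(i,j)$ with function $\varphi$, ratio $\zeta$ and weight $w$, and put $t=\sigma^{(i)}/\sigma^{(j)}$. Its contribution to component $i$ of the middle term is

$$p\gamma x^{(i)}\big(\varphi'(\zeta t^{1/p})-\varphi'(\zeta)\big)=\int_1^t\omega(u)\,du,\qquad \omega(u)=\gamma x^{(i)}\zeta\,\varphi''(\zeta u^{1/p})\,u^{1/p-1}.$$

By (2), we have $wu^{-2}\le\omega(u)\le wu^{-1/p}\le w$ for $u\ge1$. All these inequalities are reversed for $u\le1$. For every $t>0$, it follows that

$$w(1-t^{-1})\le\int_1^t\omega(u)\,du\le w(t-1).$$

The outer expressions are the contributions of the edge to component $i$ of the outer terms of (9). Component $j$ is treated in the same way, using $\widetilde\varphi$. $\square$

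The lower bound in (9) keeps the iterates in $U$, and the upper bound shows that the steps are long.

**Lemma 3.5.** Suppose that all the $\varphi_k$ have index $p$. Let $x\in U$, $J=J(x)$ and $g=g(x)$.

(i) The matrix $J$ is positive definite, $J^{-1}$ has nonnegative entries, and $\rho=J^{-1}x^2$ satisfies $0<\rho\le\mathbf 1$.

(ii) If $J\sigma\ge x^2$, then $\sigma>0$ and $x\sigma^{1/p}\in U$.

(iii) Let $z\in U$, $f=(x/z)^p-\mathbf 1$ and $\delta=(\max f)_+$. Then

$$f\le(1+2\delta)(\mathbf 1-\rho).\tag{10}$$

*Proof.* (i) Since $g\ge0$, the matrix $J$ is a Laplacian plus a positive diagonal matrix, so it is positive definite. If $u^{(i)}=\min u$, then

$$(Ju)^{(i)}\le(x^2+g)^{(i)}u^{(i)}.$$

Hence $Ju\ge0$ implies $u\ge0$, and $Ju>0$ implies $u>0$. We apply this to $J\rho=x^2$ and to $J(\mathbf 1-\rho)=g$.

(ii) By (i), $\sigma\ge\rho>0$. For every $\sigma>0$, we have

$$p\,x\,r(x\sigma^{1/p})=g+p\,x^2(\sigma^{1/p}-\mathbf 1)+p\gamma x\big(\nabla D(x\sigma^{1/p})-\nabla D(x)\big).$$

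Since $p\ge1$, we also have $1-t^{-1}\le p(t^{1/p}-1)\le t-1$ for $t>0$. Together with (9), this gives

$$g+x^2(\mathbf 1-\sigma^{-1})+\frac{L\sigma}\sigma\ \le\ p\,x\,r(x\sigma^{1/p})\ \le\ g+x^2(\sigma-\mathbf 1)-\sigma L(\sigma^{-1}).\tag{11}$$

The left-hand side equals $(J\sigma-x^2)/\sigma$, which proves (ii).

(iii) Take $\sigma=(\mathbf 1+f)^{-1}$, so that $x\sigma^{1/p}=z$. The middle term of (11) is then nonnegative. Multiplying the right-hand side by $\mathbf 1+f$ and using $L\mathbf 1=0$, we get

$$0\le(\mathbf 1+f)g-x^2f-Lf=(\mathbf 1+2f)g-Jf.$$

Thus $Jf\le(1+2\delta)g=(1+2\delta)J(\mathbf 1-\rho)$. Applying $J^{-1}$ gives (10). $\square$

We can now state the main result.

**Proposition 3.6.** Suppose that all the $\varphi_k$ have index $p$. Let $(x_n)$ and $(\rho_n)$ be generated by Algorithm 1, and set

$$E_n=\max\big(\mathbf 1-(\widehat x/x_n)^p\big).$$

For every graph, every $\gamma>0$ and every $\overline x\in\mathbb R^N$, the following hold.

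(i) The iterates belong to $U$ and decrease to $\widehat x$.

(ii) For every $n\ge0$,

$$E_{n+1}\le E_n^2.\tag{12}$$

(iii) The error satisfies the computable bounds

$$1-\min\rho_n\le E_n\le\frac1{\min\rho_n}-1.$$

Moreover, $\widehat x>0$ if and only if $\min\rho_n>1/2$ for some $n$.

(iv) Let $x_0=M\mathbf 1$ and $\varepsilon\in\,]0,1[$. Whether or not $\widehat x$ has zero components,

$$n\ge2p\log_2\frac4\varepsilon+\log_2\ln\frac2\varepsilon\quad\Longrightarrow\quad\frac{\|x_n-\widehat x\|}{\sqrt N}\le\varepsilon M.\tag{13}$$

*Proof.* By Lemma 3.5(i)–(ii), the iterates are well defined, belong to $U$ and are nonincreasing. By Proposition 3.2, they are bounded below by $\widehat x$.

Fix $z\in U$, and let $f_n$ and $\delta_n$ be the quantities of Lemma 3.5(iii) for $x=x_n$. Define

$$E_n(z)=\frac{\delta_n}{1+\delta_n}=\Big(\max\big(\mathbf 1-(z/x_n)^p\big)\Big)_+.$$

From (10),

$$f_{n+1}=(\mathbf 1+f_n)\rho_n-\mathbf 1\le f_n-\frac{f_n(\mathbf 1+f_n)}{1+2\delta_n}=\frac{f_n(2\delta_n\mathbf 1-f_n)}{1+2\delta_n}\le\frac{\delta_n^2}{1+2\delta_n}\mathbf 1.$$

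Thus $\delta_{n+1}\le\delta_n^2/(1+2\delta_n)$, which is equivalent to

$$E_{n+1}(z)\le E_n(z)^2.\tag{14}$$

Since $E_0(z)<1$, it follows that $\lim x_n\le z$ for every $z\in U$. Proposition 3.2 then gives (i). Taking $z=z_s$ in (14) and letting $s\to0$ gives (ii).

The lower bound in (iii) follows from $\widehat x\le x_{n+1}$. Inequality (10) gives $\delta_n\le(1+2\delta_n)(1-\min\rho_n)$, that is,

$$E_n(z)\le\frac1{\min\rho_n}-1.$$

The same limit yields the upper bound. If $\min\rho_n>1/2$, then $E_n<1$, so $\widehat x>0$. Conversely, if $\widehat x>0$, then $E_n\to0$, so $\min\rho_n\to1$.

For (iv), note that $E_0(z_s)\le1-s^p$. Hence $E_n(z_s)\le\exp(-2^ns^p)$ by (14). Since $1-t\le(1-t^p)_+$ for $t>0$, and since $x_n\le M\mathbf 1$, we have

$$0\le x_n-\widehat x\le z_s-\widehat x+ME_n(z_s)\mathbf 1.$$

By (5),

$$\frac{\|x_n-\widehat x\|}{M\sqrt N}\le2\sqrt s+\exp(-2^ns^p).$$

The choice $s=\varepsilon^2/16$ proves (13). $\square$

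**Corollary 3.7.** Suppose in addition that the $\varphi_k$ are normalized and that $m\mathbf 1\le\overline x\le M\mathbf 1$ with $m>0$. If $x_0=M\mathbf 1$ and $\varepsilon\in\,]0,1[$, then

$$n\ge p\log_2\frac Mm+\log_2\ln\frac1\varepsilon\quad\Longrightarrow\quad(1-\varepsilon)x_n\le\widehat x\le x_n.$$

*Proof.* Taking $z=\mathbf 1$ in (6) gives $\widehat x\ge m\mathbf 1$. By (12), $E_n\le\exp\big(-2^n(m/M)^p\big)$. $\square$

For instance, if $p=1$ and $M/m\le256$, fourteen linear systems give relative accuracy $10^{-16}$ in every component, for all graphs and all $\gamma$.

**Remark 3.8.** Inequality (12) is sharp. Take $p=1$, normalized functions, $\overline x=m\mathbf 1$ and $x_0=M\mathbf 1$ with $M>m>0$. On every graph, the iterates are $x_n=c_n\mathbf 1$, where $c_{n+1}=c_n^2/(2c_n-m)$. Hence $1-m/c_{n+1}=(1-m/c_n)^2$.

The assumption is also exact in the following sense. Appendix A shows that (2) is necessary for the update to preserve $U$ for all $\gamma$ and $\overline x$, even on one edge.

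**Remark 3.9.** Corollary 3.7 applies to all normalized $C^3$ functions with $\varphi_k''>0$, provided that $p\ge1$ and

$$p\ge\frac12+\max_k\ \max_{m/M\le\zeta\le M/m}\Big|\frac32+\frac{\zeta\varphi_k'''(\zeta)}{\varphi_k''(\zeta)}\Big|.$$

Indeed, (2) then holds on $[m/M,M/m]$. Extend each $\varphi_k$ from this interval as a $C^2$ function with $\zeta^{3/2}\varphi_k''(\zeta)$ constant on either side. The extension has index $p$. The iterates and the solution of the modified problem lie in $[m,M]^N$, where the derivatives of the two problems agree. They are therefore those of the original problem.

## 4 Examples

Table 1 lists the quantities needed by Algorithm 1. The indices are read directly from $\varphi''$. Different divergences can be combined in one graph by taking the largest index.

**Table 1.** Edge weights at $(\upsilon,\xi)$ and indices.

| Divergence | $\varphi(\zeta)$ | $\varphi''(\zeta)$ | $w/\gamma$ | $p$ |
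|---|---|---|---|---|
| Kullback–Leibler | $\zeta\ln\zeta-\zeta+1$ | $\zeta^{-1}$ | $\upsilon$ | $1$ |
| Jeffreys | $(\zeta-1)\ln\zeta$ | $\zeta^{-1}+\zeta^{-2}$ | $\upsilon+\xi$ | $1$ |
| Hellinger | $(\sqrt\zeta-1)^2$ | $\frac12\zeta^{-3/2}$ | $\frac12\sqrt{\upsilon\xi}$ | $1$ |
| Chi-square | $(\zeta-1)^2$ | $2$ | $2\upsilon^2/\xi$ | $2$ |
| Rényi, $\alpha>1$ | $\zeta^\alpha$ | $\alpha(\alpha-1)\zeta^{\alpha-2}$ | $\alpha(\alpha-1)\upsilon^\alpha\xi^{1-\alpha}$ | $\alpha$ |
| $\mathrm I_\alpha$, $0<\alpha<1$ | $1-\alpha+\alpha\zeta-\zeta^\alpha$ | $\alpha(1-\alpha)\zeta^{\alpha-2}$ | $\alpha(1-\alpha)\upsilon^\alpha\xi^{1-\alpha}$ | $1$ |
| Jensen–Shannon | $\zeta\ln\zeta-(1+\zeta)\ln\frac{1+\zeta}2$ | $\frac1{\zeta(1+\zeta)}$ | $\frac{\upsilon\xi}{\upsilon+\xi}$ | $1$ |

As in [4], the Rényi row refers to the sum that appears inside the logarithm.

### 4.1 Kullback–Leibler, Jeffreys and $\mathrm I_\alpha$ divergences

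For these divergences and for the Hellinger divergence, the two components of the proximal point in [4] vanish together. This extends to connected graphs.

**Proposition 4.1.** Suppose that the graph is connected and that each $\varphi_k$ is a positive multiple of a Kullback–Leibler, Jeffreys, Hellinger or $\mathrm I_\alpha$ generator. Then $\widehat x=0$ or $\widehat x>0$.

*Proof.* The sum of the two partial derivatives of $\Phi$ is

$$\beta(\zeta)=\varphi(\zeta)+(1-\zeta)\varphi'(\zeta)\le\varphi(1).$$

For the four generators, $\beta(\zeta)$ equals respectively

$$\ln\zeta+1-\zeta,\qquad2-\zeta-\zeta^{-1},\qquad2-\zeta^{1/2}-\zeta^{-1/2},\qquad1-\alpha\zeta^{\alpha-1}-(1-\alpha)\zeta^\alpha.$$

Each of these tends to $-\infty$ at both $0$ and $+\infty$. If $\widehat x$ has both zero and positive components, some edge joins one of each. The derivative of $s\mapsto F(\widehat x+s\mathbf 1)$ then tends to $-\infty$ as $s\downarrow0$. This is impossible for a convex function minimized at $0$. $\square$

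### 4.2 Hellinger divergence

Here the positivity criterion is spectral.

**Proposition 4.2.** Suppose that the graph is connected and that $\varphi_k(\zeta)=a_k(\sqrt\zeta-1)^2$ with $a_k>0$. Let $L_0$ be the Laplacian with weights $a_k$. Then $\widehat x=0$ if $\gamma L_0-\operatorname{Diag}(\overline x)$ is positive semidefinite, and $\widehat x>0$ otherwise.

*Proof.* Put $H=\gamma L_0-\operatorname{Diag}(\overline x)$. For $v>0$, we have $T(v^2)=-Hv/v$. If this vector is positive, then $v^\top Hv<0$. Conversely, if the least eigenvalue of $H$ is negative, the Perron–Frobenius theorem gives an associated eigenvector $v>0$, and $T(v^2)>0$. Propositions 3.2(ii) and 4.1 complete the proof. $\square$

### 4.3 Conditional entropy

Terms with more than two variables can also be included. For a nonempty set $S$ of indices, let

$$\Psi_S(x)=\sum_{i\in S}x^{(i)}\ln\frac{x^{(i)}}{x(S)},\qquad x(S)=\sum_{i\in S}x^{(i)},$$

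extended by continuity to $x\ge0$. Negative conditional entropies are sums of such terms.

**Proposition 4.3.** Propositions 3.2 and 3.6, the latter with $p=1$, remain valid when a positive combination of functions $\Psi_S$ is added to $D$. The sets $S$ may overlap, and $L(x)=\gamma\operatorname{Diag}(x)\nabla^2D(x)\operatorname{Diag}(x)$.

*Proof.* The proofs use only (P1), (P2), the fact that $L(x)$ is a Laplacian, and (9). These properties are additive, so it suffices to check them for $\Psi_S$ with $\gamma=1$.

The function is convex and positively homogeneous, and $\partial_i\Psi_S=\ln\big(x^{(i)}/x(S)\big)$ for $i\in S$. This gives (P1) and (P2). The matrix $L(x)$ is the Laplacian on $S$ with weights $x^{(i)}x^{(j)}/x(S)$. Let $\mu$ denote the $x$-weighted mean on $S$. Then (9) reads

$$1-\frac{\mu(\sigma)}{\sigma^{(i)}}\le\ln\frac{\sigma^{(i)}}{\mu(\sigma)}\le\sigma^{(i)}\mu(\sigma^{-1})-1.$$

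This follows from $1-t^{-1}\le\ln t\le t-1$ and $1/\mu(\sigma)\le\mu(\sigma^{-1})$. $\square$

## 5 Connection with epigraphical projections

In [4], the proximity operator of one perspective gives the projection onto the epigraph of $\varphi^*\colon u\mapsto\sup_{\zeta>0}\big(\zeta u-\varphi(\zeta)\big)$. The coupled operator gives the projection onto a Minkowski sum of such epigraphs.

**Proposition 5.1.** Let $C$ be the closure of the set of vectors $y$ such that

$$y\le\sum_{k=1}^P(u_ke_{i_k}-v_ke_{j_k})\quad\text{for some }(u_k,v_k)\in\operatorname{epi}\varphi_k^*.$$

The projection of $\overline x$ onto $C$ is $\overline x-\operatorname{prox}_D(\overline x)$.

*Proof.* The perspective $\Phi_k$ is the support function of $\{(u,-v)\mid(u,v)\in\operatorname{epi}\varphi_k^*\}$ [20, Corollary 13.5.1]. The indicator of the nonnegative orthant is the support function of the nonpositive orthant. Support functions add under Minkowski sums, so $D$ is the support function of $C$. Moreau's identity $\operatorname{prox}_D+\operatorname{prox}_{D^*}=\mathrm{Id}$ [3] gives the result. $\square$

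The set $C$ describes the demands that can be met in a network with concave gains. Edge $k$ withdraws a signed amount $v_k$ at node $j_k$ and delivers $u_k$ at node $i_k$. The constraint is $u\le\ln(1+v)$ for the Kullback–Leibler generator and $u\le v/(1+v)$ for the Hellinger generator, with $v>-1$ in both cases. The error bound (13) applies unchanged to the projection.

## 6 Computational cost

We count exact arithmetic operations, $p$-th roots, and evaluations of $\varphi_k,\varphi_k',\varphi_k''$ at unit cost. Forming $J(x)$ takes $O(N+P)$ operations. On a forest, eliminating leaves solves the linear system at the same cost.

For general graphs, we use the following theorem of Spielman and Teng [21]. Let $J$ be a symmetric, diagonally dominant, positive definite $N\times N$ matrix with $O(N+P)$ nonzero entries, and let $\|u\|_J^2=u^\top Ju$. Given $b$ and $\eta\in\,]0,1/2]$, a randomized algorithm finds $\sigma$ such that

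$$\|\sigma-J^{-1}b\|_J\le\eta\|J^{-1}b\|_J\tag{15}$$

in expected time $(N+P)\operatorname{polylog}(N)\ln(1/\eta)$.

**Proposition 6.1.** Suppose that all the $\varphi_k$ have index $p$. Let $\varepsilon\in\,]0,1[$, and set

$$\ell=p\ln\frac2\varepsilon,\qquad\Lambda=\frac\gamma M\sum_{k=1}^P\varphi_k''(1).$$

A vector $x\ge\widehat x$ with $\|x-\widehat x\|\le\varepsilon M\sqrt N$ can be computed in expected time

$$O\Big((N+P)\operatorname{polylog}(N)\ \ell\,\big(\ell+\ln(1+\Lambda)\big)\Big).$$

*Proof.* See Appendix B. $\square$

Replacing $\varepsilon$ by $\varepsilon/\sqrt N$ gives Euclidean error at most $\varepsilon M$, still in nearly linear time.

## 7 Conclusion

We have extended the characterization of the proximity operator of a $\varphi$-divergence from disjoint pairs to arbitrary graphs. For divergences with an index, the operator is the limit of an explicit iteration whose error bounds do not depend on the graph. Its cost is within logarithmic factors of the cost of evaluating the divergence, for a fixed index.

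The running time is proved in exact arithmetic. Nonsmooth generators such as $|\zeta-1|$, and divergences between general linear images of $x$, are not covered.

## Appendix A. Necessity of condition (2)

Let $N=2$, $P=1$ and $p\ge1$, and let $\varphi$ be convex and twice differentiable. Suppose that the update of Algorithm 1 maps $U$ into $U$ for all $\gamma$ and $\overline x$. We show that $\varphi$ has index $p$.

Fix $x=(\upsilon,\xi)>0$ and $u\in\,]0,1[$. Put $\zeta=\upsilon/\xi$ and $c=\upsilon\zeta\varphi''(\zeta)$. For each $\gamma$, choose $\overline x$ so that

$$g(x)=\big(0,\ \xi^2(u^{-1}-1)\big).$$

Then $x\in U$, and $\rho\to(1,u)$ as $\gamma\downarrow0$. The first row of the linear system reads

$$\upsilon^2(\rho^{(1)}-1)=-\gamma c\,(\rho^{(1)}-\rho^{(2)}).$$

Consequently,

$$0\le\lim_{\gamma\downarrow0}\frac{p\upsilon}\gamma\,r^{(1)}(x\rho^{1/p})=-c(1-u)+p\upsilon\big(\varphi'(\zeta u^{-1/p})-\varphi'(\zeta)\big).$$

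With $G(v)=\varphi'(v^{-1/p})$ and $v=\zeta^{-p}$, this says that

$$G(uv)\ge G(v)+G'(v)(uv-v).$$

This holds for all $v>0$ and $u\in\,]0,1[$. For fixed $v_0$, the slope $\big(G(v)-G(v_0)\big)/(v-v_0)$ therefore has a nonnegative derivative on $v>v_0$. Hence $G$ is convex.

Since $G'(\zeta^{-p})=-\zeta^{p+1}\varphi''(\zeta)/p$, the first condition in (2) follows. Exchanging the two variables gives the second. $\square$

## Appendix B. Proof of Proposition 6.1

Set $s=\varepsilon^2/16$ and $\tau=\varepsilon/40$. Let $K$ be the least integer such that $(4/5)^Ks^{-p}\le\varepsilon/8$. Then $p\le K=O(\ell)$.

We run $K$ damped steps from $x_0=M\mathbf 1$. At $x=x_n$, with $J=J(x)$ and $g=g(x)$, we find $\sigma$ such that

$$|J\sigma-b|\le\frac\tau2x^2,\qquad b=\Big(1+\frac\tau2\Big)x^2+\frac g2,\tag{16}$$

and we set $x_{n+1}=x\sigma^{1/p}$.

*Accuracy.* Assume that $x\in U$. Let $\rho=J^{-1}x^2$ and $\rho'=(\mathbf 1+\rho)/2$, so that $J\rho'=x^2+g/2$. By (16),

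$$J\rho'\le J\sigma\le(1+\tau)J\rho'.$$

Lemma 3.5 gives $x_{n+1}\in U$ and $\frac12\mathbf 1\le\rho'\le\sigma\le(1+\tau)\rho'$.

For $z\in U$, define $f_n$ and $\delta_n$ as in the proof of Proposition 3.6. By (10) and $f_n\le\delta_n\mathbf 1$,

$$(\mathbf 1+f_n)\rho'-\mathbf 1\le\frac{f_n\big((1+4\delta_n)\mathbf 1-f_n\big)}{2+4\delta_n}\le\frac{\delta_n(1+3\delta_n)}{2+4\delta_n}\mathbf 1\le\frac34\delta_n\mathbf 1.$$

Thus $\delta_{n+1}\le\frac34(1+\tau)\delta_n+\tau\le\frac45\delta_n+\tau$, and

$$\delta_n\le(4/5)^n\delta_0+5\tau.\tag{17}$$

Taking $z=x_0$ in (17), and using $\sigma\ge\frac12\mathbf 1$, we obtain

$$2^{-K}\mathbf 1\le(x_n/M)^p\le2\cdot\mathbf 1\qquad(0\le n\le K).\tag{18}$$

For $z=z_s$, we have $\delta_0\le s^{-p}$, so $\delta_K\le\varepsilon/4$. Therefore

$$0\le x_K-\widehat x\le z_s-\widehat x+\delta_Kx_K\le z_s-\widehat x+\frac{\varepsilon M}2\mathbf 1.$$

By (5), $\|x_K-\widehat x\|\le\varepsilon M\sqrt N$.

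*Cost.* By (18), every edge ratio satisfies $\zeta_k^{\pm p}\le2^{K+1}$. It follows from (2) and (3) that

$$w_k\le2^{K+2}\gamma M\varphi_k''(1),\qquad\|L(x_n)\|\le2^{K+3}M^2\Lambda.$$

Next, write $r(x_n)=x_n-T(\mathbf 1)+\gamma\big(\nabla D(x_n)-\nabla D(M\mathbf 1)\big)$. The upper bound in (9), applied at $M\mathbf 1$, gives

$$0\le g(x_n)\le\big(6p+2^{K+2}\Lambda\big)M^2\,\mathbf 1.$$

Put $a=4^{-K}M^2$, so that $a\le\min x_n^2$. The eigenvalues of $J$ then lie in $[a,\kappa a]$, where $\kappa=2^{O(K)}(1+\Lambda)$.

Since $0\le b\le2J\mathbf 1$, we have $\|b\|\le2\sqrt N\kappa a$. Hence (15) implies

$$\|J\sigma-b\|\le\eta\,\kappa^{1/2}\|b\|\le2\eta\sqrt N\kappa^{3/2}a.$$

Condition (16) therefore holds for $\eta=\tau/(4\sqrt N\kappa^{3/2})$, and

$$\ln(1/\eta)=O\big(K+\ln N+\ln(1+\Lambda)\big).$$

Summing the cost of the $K$ solves proves the proposition. $\square$
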